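Claude

*Autonomous unpublished manuscript*

UDC 519.8

# AN ALMOST LINEAR EXACT ALGORITHM FOR CONVEX MIXED-INTEGER QUADRATIC n-FOLD PROGRAMS WITH SMALL BLOCKS AND SMALL MATRIX ENTRIES

*We study convex mixed-integer quadratic programs with integer data and finite bounds, in which $n$ blocks are joined by a few linear constraints. Supply planning with minimum lot sizes and storage costs is a special case. We prove that the problem is fixed-parameter tractable, with running time almost linear in $n$. The parameter bounds the block size, the number of linking constraints, and the entries of the constraint matrices and quadratic forms. Linear costs, bounds and right-hand sides may be arbitrary integers. The problem becomes NP-hard if the quadratic coefficients or the blocks are large, if the linear costs are fractional, or if cubes replace squares.*

## § 1. Formulation of the problem

A consumer who uses a product at rate $\lambda$ has to obtain at least $P$ units from $n$ suppliers. Supplier $i$ ships lots of at least $m_i$ units, and at most $M_i$ units in all. A lot of size $v>0$ costs $\alpha_i+\beta_iv$ to deliver and $cv^2/(2\lambda)$ to store. Each supplier is thus described by its own binary and continuous variables, the cost is a convex quadratic, and only the demand constraint connects different suppliers.

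We consider the general problem of this form. The vector $x$ consists of blocks $x^1,\dots,x^n\in\mathbb R^t$, and its single coordinates are written $x_j$:

$$F(x)=\sum_{i=1}^n (x^i)^{\top}Q_i\,x^i+\sum_{j=1}^{nt}\varphi_j(x_j)\to\min, \tag{1}$$

$$\sum_{i=1}^nA_ix^i=b^0,\qquad B_ix^i=b^i\quad(i=1,\dots,n), \tag{2}$$

$$l\le x\le u,\qquad x_j\in\mathbb Z\quad(j\in I). \tag{3}$$

All matrices and the vectors $b^i,l,u$ are integer. The matrices $A_i$ have $r$ rows, the matrices $B_i$ have $s$ rows, and the $Q_i$ are symmetric positive semidefinite. A system of the form (2) is called *$n$-fold*.

Each $\varphi_j$ is convex, takes integer values at integer points, and is linear between consecutive integers. It is given by a subroutine for its values at integer points, and one call counts as one step. The main example is a linear function with an arbitrary integer slope.

The parameter $k$ is the maximum of $r,s,t$ and the absolute values of the entries of all $A_i,B_i,Q_i$. Let $L\ge2$ bound $\log n$, the bit lengths of the entries of $b^i,l,u$, and those of the values of $\varphi_j$ at integer points of $[l_j,u_j]$. A quantity is called *bounded* if it does not exceed a computable function of $k$. The letter $f$ denotes such a function and may change from line to line.

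Without storage costs, the supply problem has a fully polynomial approximation scheme [1]. Burlakova and Servakh [2] added storage costs. For one lot per supplier they showed that the optimal volumes have a common denominator of at most $nc$, and obtained an algorithm of complexity $O(Pn^3c^2\sum_i(M_i-m_i))$. Their argument uses the facts that there is one linking constraint and that $c$ is common to all suppliers.

Two cases of (1)–(3) are known to be fixed-parameter tractable. The first is the pure integer case [3–5], recently extended to 4-block matrices [6, 7]. The second is the mixed case with a linear objective, where denominators are bounded and scaling gives an integer program [8]. The two results do not combine: mixed $n$-fold programs with a separable convex objective are NP-hard for blocks of constant size with entries $0,\pm1$ [9]. The same paper shows that an indecomposable mixed-integer step can have length $\Omega(n)$, which obstructs the usual augmentation method.

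The exact algorithms of [10–12] for quadratic objectives require a bounded number of integer variables. The algorithm of [13] allows a nonlinear function of the linking sums, but the degree of its running time grows with $r$. We know of no earlier fixed-parameter algorithm for (1)–(3).

Scaling fails already for the supply problem. Take $m_i=2$, $M_i=3$, lot cost $v^2$ and $P=2n+b$, where $0<b<n$. The only optimal solution takes $2+b/n$ units from every supplier. For $b=1$ its denominator is $n$. For $b=n/(2D)$, every solution on the grid of step $1/D$ costs at least $n/(4D^2)$ more than the optimum.

In this paper we prove that (1)–(3) can nevertheless be solved exactly in time $f(k)\,n\,L^{O(1)}$ (Theorem 2). The main step is to show that a grid optimum, despite its error, determines a bounded list of prices which contains all the prices relevant to the true optimum (§ 2). The blocks then fall into boundedly many classes, and the problem reduces to a convex one of bounded dimension (§ 3). We apply this to supply planning in § 4, and show in § 5 that several natural extensions are hard.

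## § 2. Structure of optimal solutions

First we make the objective separable. By completing squares, each form $(x^i)^\top Q_ix^i$ can be written as a sum of at most $t$ terms $q\xi^2$, where $q$ is a positive integer and $\xi$ is a rational linear form in $x^i$. Add each $\xi$ to block $i$ as a continuous variable. Its defining equation is cleared of denominators, and it receives integer bounds implied by $l,u$. Blocks are padded to equal size whenever necessary. The new parameter is bounded, and we again call it $k$. Thus

$$F(x)=\sum_jF_j(x_j),\qquad F_j(x_j)=q_jx_j^2+\varphi_j(x_j),\qquad q_j\in\{0,1,\dots,k\}.$$

A coordinate with $q_j>0$ is called *quadratic*. Write (2) as $Ex=b$.

A sum of vectors is *conformal* if there is no cancellation in any coordinate. A *circuit* of a matrix is a primitive integer kernel vector with minimal support. Every real kernel vector is a conformal sum of positive multiples of circuits. We use two known facts about $n$-fold matrices with bounded block dimensions and bounded entries.

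**(A)** [4] Every integer kernel vector is a conformal sum of integer kernel vectors of bounded $\ell_1$-norm. In particular, circuits have bounded $\ell_1$-norm.

**(B)** [5] A pure integer $n$-fold program with finite bounds and an integer-valued separable convex objective can be solved, or found infeasible, in time $f(k)\,n\,L^{O(1)}$.

The matrix $(E\mid\mathrm{Id})$ is also $n$-fold, with one extra block for the unit columns of the linking rows. Let the bounded integer $\Gamma\ge 1$ bound the $\ell_1$-norms of its circuits, and put $D=\Gamma!$.

Let $E'$ be a nonsingular square submatrix of $E$. Complete the corresponding columns of $E$ to a basis by the unit columns of the other rows. Each unit column outside the basis defines a circuit $\gamma$. The matching column of $(E')^{-1}$ consists, up to sign, of entries of $\gamma$ divided by the entry of $\gamma$ at that unit column. Hence $D(E')^{-1}$ is integer. This is the bounded fractionality of [8].

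Define the grid
$$\Lambda=\{y:\ y_j\in\mathbb Z\ \ (j\in I),\quad Dy_j\in\mathbb Z\ \ (j\notin I)\},$$
and for a feasible $x$ define the polytope
$$V(x)=\{y:\ Ey=b,\ \lfloor x\rfloor\le y\le\lceil x\rceil\}.$$
All points of $V(x)$ are feasible, and by the preceding paragraph its vertices lie in $\Lambda$. So a feasible problem has a feasible grid point. It also has an optimal solution, by compactness.

Let $z$ minimize $F$ over the feasible grid points. Multiplying the continuous variables by $D$ and the objective by $D^2$, we can find $z$ by (B). Applying (A) to the scaled matrix gives a bounded integer $G\ge1$ with the following property. Every vector of $\Lambda\cap\ker E$ is a conformal sum of vectors $g\in\Lambda\cap\ker E$ with $\|g\|_1\le G$ and $|\operatorname{supp}g|\le G$. We call such vectors *short*.

Rounding an optimal solution may increase its cost by an amount of order $n$. The first lemma shows that only a bounded part of this loss can be recovered by changing boundedly many coordinates.

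**Lemma 1.** *If $x$ is optimal, $v\in V(x)$ and $w$ is feasible, then*
$$F(w)\ge F(v)-k\Gamma\,|\operatorname{supp}(w-v)|.$$

PROOF. Put $J=\operatorname{supp}(w-v)$. Write $v-x$ as a conformal sum $\sum_\nu\mu_\nu\gamma^\nu$, with circuits $\gamma^\nu$ of $E$ and $\mu_\nu>0$. Let $d$ be the sum of those terms whose support meets $J$. Then $x+d\in V(x)$, and $x+d$ agrees with $v$ on $J$.

Every selected circuit has a nonzero integer entry in $J$. So the selected coefficients sum to at most $\sum_{j\in J}|v_j-x_j|\le|J|$. Therefore $\|d\|_1\le\Gamma|J|$. Also $\|d\|_\infty\le1$.

If $d_j\ne0$, then $x_j$ is not an integer. Hence $x\pm\varepsilon d\in V(x)$ for small $\varepsilon>0$. On $V(x)$ the function $F$ is a quadratic polynomial, and by optimality its derivative at $x$ along $d$ is zero. Thus
$$F(x+d)-F(x)=\sum_jq_jd_j^2\le k\Gamma|J|.$$

The point $x+d+(w-v)$ satisfies (2). It equals $w$ on $J$ and $x+d$ elsewhere, so it is feasible. By separability its cost is $F(x+d)+F(w)-F(v)$. This cost is at least $F(x)$, which proves the lemma. ∎

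Put $K=k\Gamma G$. Let $x$ be optimal and let $v$ be a vertex of $V(x)$. Decompose $v-z$ into a conformal sum of short vectors, and let $g$ be any term. Both $z+g$ and $v-g$ are feasible grid points. By convexity,
$$\delta_j=\bigl[F_j(v_j)-F_j(v_j-g_j)\bigr]-\bigl[F_j(z_j+g_j)-F_j(z_j)\bigr]\ge0$$
for each $j$. This is the standard exchange inequality of proximity proofs [14]. The optimality of $z$ and Lemma 1 now give
$$0\le F(z+g)-F(z)\le F(v)-F(v-g)\le K,\qquad 0\le\delta_j\le K. \tag{4}$$

**Lemma 2.** *Let $R=KD+G$. For every optimal $x$ and every $j$, the function $\varphi_j$ has at most $R$ breakpoints strictly between $z_j$ and $x_j$. If $j$ is quadratic, then $|x_j-z_j|\le R$.*

PROOF. The point $x$ is a convex combination of vertices of $V(x)$, so $x_j$ lies between $z_j$ and $v_j$ for some vertex $v$. It suffices to prove both claims for $v_j$. They are clear if $|v_j-z_j|\le G$.

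By symmetry, suppose that $v_j>z_j+G$, and take a term $g$ with $g_j>0$. Divide $[z_j,v_j]$ into $N$ steps of length $1/D$. Let $\varepsilon_1\le\dots\le\varepsilon_N$ be the increments of $F_j$ on these steps. Then $\delta_j$ is the sum of the last $Dg_j$ increments minus the sum of the first $Dg_j$. Since $1\le Dg_j<N$, we obtain
$$\varepsilon_N-\varepsilon_1\le\delta_j\le K.$$

The slopes of $\varphi_j$ are integers, so each interior breakpoint contributes at least $1/D$ to $\varepsilon_N-\varepsilon_1$. The quadratic term contributes $2q_j(N-1)/D^2$. Hence there are at most $KD$ interior breakpoints, and $N/D\le KD+1$ if $q_j\ge1$. ∎

Lemma 2 lets us make the functions $\varphi_j$ linear. On each side of $z_j$, find the nearest $R+1$ breakpoints by binary search, and move the bound on $x_j$ to the last of them. If there are fewer, keep the old bound. No optimal solution is lost, and $\varphi_j$ now has at most $2R+2$ linear pieces.

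Write $x_j$ as its lower bound plus one continuous variable for each piece. That variable ranges from zero to the length of the piece, and its unit cost is the slope of the piece. By convexity the new problem is equivalent to the old one. Its data are integer and its parameter is bounded.

From now on, **all $\varphi_j$ are linear with integer slopes**. The symbols $k,\Gamma,D,\Lambda,G,K,R,z$ refer to this new problem.

Let $p=\nabla F(z)$. Then $Dp$ is integer, and for every vector $g$,
$$F(z+g)-F(z)=p\cdot g+\sum_jq_jg_j^2. \tag{5}$$

A *move* of block $i$ is a vector $h$ in the $i$-th factor of $\Lambda$ such that
$$\|h\|_1\le G,\qquad B_ih=0,\qquad l^i\le z^i+h\le u^i.$$
Its *image* is $A_ih$, and its *price* is $p^i\cdot h\in D^{-2}\mathbb Z$. Only boundedly many vectors can be moves or images.

For each block that has a move with image $a$, let $\pi_i(a)$ be the least price of such a move. Let $T(a)$ consist of the $G+1$ such blocks with the smallest $\pi_i(a)$, or of all of them if there are fewer. Define
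$$\Pi=D^{-2}\mathbb Z\ \cap\ \bigcup_a\bigcup_{i\in T(a)}\bigl[\pi_i(a),\ \pi_i(a)+K+2kG^2\bigr].$$
The elements of $\Pi$ may be large, but their number is bounded.

**Lemma 3.** *Let $x$ be optimal, let $v$ be a vertex of $V(x)$, and let $g$ be a term of a conformal decomposition of $v-z$ into short vectors. Then every nonzero block $g^i$ is a move with price in $\Pi$.*

PROOF. Since $z+g$ is feasible, $g^i$ is a move. Let $a$ be its image. If $i\in T(a)$, put $i'=i$. Otherwise $T(a)$ has $G+1$ elements, while $g$ is nonzero in at most $G$ blocks, and we choose $i'\in T(a)$ with $g^{i'}=0$. In both cases $\pi_{i'}(a)\le p^i\cdot g^i$.

Form $g'$ from $g$ by deleting $g^i$ and then placing in block $i'$ its cheapest move with image $a$. The point $z+g'$ is a feasible grid point, and $\|g'\|_2^2\le2G^2$. By (5) and the optimality of $z$, we have $p\cdot g'\ge-2kG^2$. By (4) and (5), $p\cdot g\le K$. Hence
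$$0\le p^i\cdot g^i-\pi_{i'}(a)=p\cdot g-p\cdot g'\le K+2kG^2.\qquad∎$$

**Theorem 1.** *Suppose the objective is separable and the $\varphi_j$ are linear, as arranged above. Given $z$, one can compute in time $f(k)\,n\,L^{O(1)}$ subspaces $W_i\subseteq\ker B_i$ and rational vectors $\tilde p^i$ such that:*

1. *every optimal solution satisfies $x^i-z^i\in W_i$ for all $i$, and $|x_j-z_j|\le R$ for all quadratic $j$;*
2. *$\tilde p^i\cdot h=p^i\cdot h$ for all $h\in W_i$;*
3. *each $W_i$ is the kernel of an integer $t\times t$ matrix with bounded entries, and the number of distinct pairs $(W_i,\tilde p^i)$ is bounded.*

PROOF. Let $W_i$ be the span of those moves of block $i$ whose price lies in $\Pi$. Let $\tilde p^i$ be the orthogonal projection of $p^i$ onto $W_i$. Property 2 is then immediate.

By Lemma 3, $v^i-z^i\in W_i$ for every vertex $v$ of $V(x)$. Taking a convex combination gives $x^i-z^i\in W_i$. The rest of property 1 is Lemma 2.

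The pair $(W_i,\tilde p^i)$ is determined by a basis of $W_i$ chosen among the spanning moves, together with the prices of these moves. There are boundedly many possibilities for both, which gives property 3.

The construction takes a bounded number of arithmetic operations per block. ∎

## § 3. The exact algorithm

We impose the restrictions of Theorem 1. For each quadratic $j$, intersect $[l_j,u_j]$ with $[\lfloor z_j\rfloor-R,\lceil z_j\rceil+R]$, and denote the new bounds again by $l,u$. Replace $B_ix^i=b^i$ by the stronger condition $C_ix^i=C_iz^i$, where $\ker C_i=W_i$. We take the entries of $C_i$ to be bounded multiples of $D$, so the right-hand side is integer. All optimal solutions and the point $z$ remain feasible.

Put $w^i=(x^i-l^i,\ u^i-x^i)\in\mathbb R^{2t}$. The constraints of block $i$ become
$$H_iw^i=\rho^i,\quad w^i\ge0,\qquad H_i=\begin{pmatrix}C_i&0\\ \mathrm{Id}&\mathrm{Id}\end{pmatrix},$$
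where $\rho^i$ is integer and some of the first $t$ coordinates are required to be integers. The linking constraint becomes $\sum_i\hat A_iw^i=\hat b$, with $\hat A_i=(A_i\mid0)$ and $\hat b=b^0-\sum_iA_il^i$.

By (5) and Theorem 1, the cost of block $i$ equals a constant plus
$$\gamma^i\cdot w^i+\sum_jq^i_j\,(w^i_j)^2,\qquad\text{where }\ \gamma^i_j=\tilde p^i_j-2q^i_j(z^i_j-l^i_j).$$
Here $\gamma^i$ and $q^i$ are zero in the last $t$ coordinates. For a quadratic coordinate, $z^i_j-l^i_j\in D^{-1}\mathbb Z\cap[0,R+1]$, so $\gamma^i$ takes boundedly many values.

The *class* of block $i$ consists of $\hat A_i,H_i,\gamma^i,q^i$ and its set of integer coordinates. There are boundedly many classes. Blocks of one class differ only in $\rho^i$, which may still be large. However, their quadratic coordinates never exceed $U=2R+1$.

The next lemma removes the large right-hand sides. It is a version for real points of the faithful decompositions of Cslovjecsek, Koutecký, Lassota, Pilipczuk and Polak [15]. We give a direct proof.

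**Lemma 4.** *Let $H=H_i$ and $\rho=\rho^i$, and write $S(a)=\{w\ge0:Hw=a\}$. In time $f(k)L^{O(1)}$ one can find a representation*
$$\rho=\rho^0+\sum_a n_a\,a,$$
*with nonnegative integers $n_a$ and integer vectors $\rho^0,a$ of bounded norm, that has the following property. Every $w\in S(\rho)$ is the sum of a point of $S(\rho^0)$ and, for each $a$, of $n_a$ integer points of $S(a)$ which vanish in all quadratic coordinates.*

PROOF. For each linearly independent set $\sigma$ of columns of $H$, describe the cone generated by $\sigma$ by homogeneous integer linear inequalities. Collect all linear forms $\ell$ that occur. Let $C$ be the cone defined by requiring $\ell\ge0$, $\ell\le0$ or $\ell=0$, according as $\ell(\rho)$ is positive, negative or zero.

There are boundedly many possibilities for $C$. So it is generated by boundedly many nonzero integer vectors of bounded norm. By linear programming, write $\rho=\sum_\nu\mu_\nu a_\nu$, using some of these generators with coefficients $\mu_\nu>0$.

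Every combination $\rho'=\sum_\nu\mu'_\nu a_\nu$ with positive coefficients gives each form $\ell$ the same sign as $\rho$ does. Consequently, if the cone of some $\sigma$ contains $\rho'$, then it contains $C$, and hence every $a_\nu$.

Let $\Delta$ be the least common multiple of the absolute values of the nonzero minors of $H$. Put $\theta=(2t+1)(U+1)\Delta$. Suppose that $\mu'_\nu\ge\theta$ for some $\nu$, and that $w\in S(\rho')$ has all quadratic coordinates at most $U$.

The set $S(\rho')$ is a polytope. By Carathéodory's theorem it has a vertex $w^*$ with $w\ge w^*/(2t+1)$. The support $\sigma$ of $w^*$ is linearly independent, and its cone contains $\rho'$. So for each index $\nu'$ there is a vector $e^{\nu'}\ge0$, supported on $\sigma$, with $He^{\nu'}=a_{\nu'}$. By linear independence, $w^*=\sum_{\nu'}\mu'_{\nu'}e^{\nu'}$.

The vector $e=\Delta e^\nu$ is integer by Cramer's rule, and $w\ge(U+1)e$. Thus $e\in S(\Delta a_\nu)$ vanishes in all quadratic coordinates, and $w-e\in S(\rho'-\Delta a_\nu)$. The coefficients of the new right-hand side are still positive, because $\theta>\Delta$.

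Start from $\rho$ and repeat this step until all coefficients are less than $\theta$. The vector $\Delta a_\nu$ is subtracted
$$\max\{0,\ \lfloor(\mu_\nu-\theta)/\Delta\rfloor+1\}$$
times. This number does not depend on $w$ and is computed directly. The remaining right-hand side $\rho^0$ is integer and has bounded norm. ∎

Apply Lemma 4 to every block. We call the point of $S(\rho^0)$ the *remainder*. The integer points of the sets $S(a)$ that vanish in the quadratic coordinates are called *increments*.

Adding an increment $e$ does not affect integrality, and it changes the cost by exactly $\gamma^i\cdot e$. Conversely, any remainder with the required integrality, together with the prescribed numbers of increments, gives a point that satisfies the constraints of the block.

Let $n_{\kappa,\rho^0}$ be the number of blocks of class $\kappa$ whose remainder has right-hand side $\rho^0$. Let $n'_{\kappa,a}$ be the sum of the numbers $n_a$ over the blocks of class $\kappa$. A *profile* is a triple $\tau=(\kappa,\rho^0,\zeta)$, where $\zeta$ lists the values of the integer coordinates of a remainder. The last $t$ rows of $H_i$ bound all coordinates of remainders and increments, so there are boundedly many profiles and increments.

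Introduce the following variables:

- $N_\tau$, the number of blocks with profile $\tau$;
- $y^\tau$, the sum of their remainders;
- $N_{\kappa,e}$, the number of times the increment $e$ is used in class $\kappa$.

Below, $\kappa,\rho^0,\zeta$ next to a profile $\tau$ denote its components. Consider the problem

$$\sum_\tau\Bigl(\gamma^\kappa\cdot y^\tau+\sum_jq^\kappa_j\eta^\tau_j\Bigr)+\sum_{\kappa,e}(\gamma^\kappa\cdot e)N_{\kappa,e}\to\min, \tag{6}$$

$$\sum_\tau\hat A_\kappa y^\tau+\sum_{\kappa,e}N_{\kappa,e}\hat A_\kappa e=\hat b,\qquad \sum_\zeta N_{(\kappa,\rho^0,\zeta)}=n_{\kappa,\rho^0},\qquad \sum_{e:\,H_\kappa e=a}N_{\kappa,e}=n'_{\kappa,a}, \tag{7}$$

$$H_\kappa y^\tau=N_\tau\rho^0,\qquad y^\tau_j=N_\tau\zeta_j\ \text{ for integer coordinates } j, \tag{8}$$

$$(y^\tau_j)^2\le N_\tau\eta^\tau_j,\qquad y,\eta,N\ge0,\qquad N\text{ integer}. \tag{9}$$

The first inequality in (9) is the usual perspective form of a square [16].

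Problem (6)–(9) has the same optimal value as the restricted problem, up to the discarded constant. Indeed, a solution of the restricted problem gives $N$ and $y$ by Lemma 4. Take for $\eta^\tau_j$ the sum of the squares of the $j$-th coordinates of the remainders with profile $\tau$. Then (9) holds by the Cauchy–Schwarz inequality, and the cost is unchanged.

Conversely, take a solution of (6)–(9). If $N_\tau=0$, then $y^\tau=0$. Otherwise assign the remainder $y^\tau/N_\tau$ to $N_\tau$ blocks with the given $\kappa$ and $\rho^0$. Then give each block its prescribed numbers of increments, which is possible by (7). The result is feasible and costs at most (6). Handing out equal increments in batches takes a bounded number of arithmetic operations per block.

Problem (6)–(9) has boundedly many variables and constraints. We solve it exactly with two more known results.

**(C)** [17] Suppose a convex set is defined by a first-order formula over the reals, whose polynomials have integer coefficients of bit length at most $\ell$. One can find an integer point of the set, or establish that there is none, in time $\ell^{O(1)}$ multiplied by a computable function of the shape of the formula (its logical structure, the number of variables and the degrees).

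**(D)** [18] A rational convex quadratic program can be solved exactly in polynomial time. Its optimal value, when finite, is rational and has polynomial bit length.

For a fixed feasible integer $N$, eliminating $\eta$ leaves a convex quadratic program over a polytope. By (D), its value has numerator and denominator at most $2^\ell$ in absolute value, where $\ell=f(k)L^{O(1)}$ does not depend on $N$. Two different values therefore differ by at least $2^{-2\ell}$.

For a rational threshold, consider the real vectors $N$ that extend to a solution of (7)–(9), without integrality, of cost at most that threshold. This set is a projection of a convex set, and it is defined by a formula of bounded shape. So (C) applies. Bisection on the threshold finds an optimal $N$ after $O(\ell)$ tests, and (D) then gives $y$.

The algorithm consists of the following steps.

1. Make the objective separable and find a grid optimum by (B). If there is none, the problem is infeasible.
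2. Make the functions $\varphi_j$ linear by Lemma 2, and find a grid optimum $z$ of the new problem.
3. Compute $\Pi$, the subspaces $W_i$ and the classes of the blocks.
4. Apply Lemma 4 to each block.
5. Solve (6)–(9), and distribute the remainders and increments among the blocks.

Solving (6)–(9) takes time $f(k)L^{O(1)}$. All other work takes time $f(k)\,n\,L^{O(1)}$. The fractional parts in the resulting solution are those of the boundedly many vectors $y^\tau/N_\tau$. We have arrived at the main result.

**Theorem 2.** *Under the assumptions of § 1, there is an algorithm that finds an exact rational optimal solution of (1)–(3), or establishes infeasibility, in time $f(k)\,n\,L^{O(1)}$. The function $f$ is computable and the exponent is an absolute constant. The coordinates of the solution found have at most $f(k)$ distinct fractional parts.*

The function $f$ given by the proof grows very fast, and we have not tried to optimize it.

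## § 4. Several products and repeated deliveries

Suppose there are $r$ products, with demands $P_1,\dots,P_r$. Supplier $i$ can ship at most $M_i$ units in total, in any number of lots. A lot contains one product. A lot of $v$ units of product $j$ must satisfy $v\ge m_{ij}\ge1$ and costs $\alpha_{ij}+\beta_{ij}v+q_{ij}v^2$. All data are nonnegative integers, while the volumes are real. The demands must be covered at least cost.

The model of [2], with integer data and $m_i\ge1$, is the case $r=1$, $q_{i1}=c$, after its objective is multiplied by $2\lambda$. Put $M=\max M_i$ and $q=\max q_{ij}$.

**Theorem 3.** *This supply problem can be solved exactly in time $f(r,M,q)\,n\,L^{O(1)}$, where $L\ge 2$ bounds $\log n$ and the bit lengths of the data.*

PROOF. Discard the pairs $(i,j)$ with $m_{ij}>M_i$. Supplier $i$ ships at most $M$ lots of each product. For each possible lot, put into block $i$ a volume $v$ and a binary variable $\delta$, with $m_{ij}\delta\le v\le M_i\delta$ and cost $\alpha_{ij}\delta+\beta_{ij}v+q_{ij}v^2$. Add the constraint that the volumes of the block sum to at most $M_i$, and introduce slack variables.

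The demands give $r$ linking rows, whose surplus variables form one more block. The parameter $k$ is bounded in terms of $r,M,q$, and Theorem 2 applies. ∎

The bound in [2] is polynomial in the volumes and in $c$, whereas ours is not. This cannot be avoided, unless P = NP, once the storage coefficient depends on the supplier.

To show this we use a result of Wojtczak [19]: Subset Sum with positive rational numbers is NP-complete even when all numerators and denominators are written in unary. Dividing by the target and removing trivial cases shows that the following problem is NP-complete.

**(E)** Given fractions $\theta_i=a_i/d_i\in(0,1)$, with $a_i,d_i$ in unary, decide whether some of them sum to $1$.

**Theorem 4.** *The supply problem with one product and supplier-dependent storage coefficients is strongly NP-hard.*

PROOF. Given an instance of (E), put
$$P=2\max_i d_i,\qquad \mu=2P\max_i a_id_i,\qquad m_i=\lfloor P\theta_i\rfloor,\qquad M_i=m_i+1.$$
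Since $m_i\ge2$, each supplier ships at most one lot. Let a lot of size $v$ from supplier $i$ cost $(d_iv-Pa_i)^2+\mu v$. The three coefficients of this polynomial are nonnegative integers of polynomial magnitude.

Every feasible plan costs at least $\mu P$. Equality holds exactly when each supplier used ships $P\theta_i$ units and these volumes sum to $P$. Such a plan exists if and only if (E) has a solution. ∎

## § 5. Limits of the algorithm

**Theorem 5.** *Problem (1)–(3), with one linking row and constraint entries $0,\pm1$, becomes NP-hard after any one of the following changes, even if all other quantities in the definition of $k$ are at most an absolute constant:*

*(a) the entries of $Q_i$ are unrestricted;*

*(b) the functions $\varphi_j$ are linear with rational slopes;*

*(c) the number $t$ of variables in a block is unrestricted;*

*(d) the quadratic forms are replaced by sums of cubes of nonnegative variables.*

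PROOF. We reduce from (E). Block $i$ contains continuous variables $\xi_i,y_i\in[0,1]$ and a binary variable $\delta_i$, subject to
$$y_i\le\delta_i,\qquad y_i\le\xi_i,\qquad y_i\ge\xi_i+\delta_i-1.$$
These conditions mean that $y_i=\delta_i\xi_i$, and slack variables turn them into equations. The linking row is $\sum_iy_i=1$.

Suppose that the cost of block $i$ does not involve $y_i$ or $\delta_i$, and that it has a known minimum which is attained only when $\xi_i=\theta_i$. Then the optimum equals the sum of these minima if and only if (E) has a solution. Such costs exist in each case.

(a) Take $d_i^2\xi_i^2-2a_id_i\xi_i$.

(b) Take $\xi_i^2-2\theta_i\xi_i$.

(c) Let $\xi_i$ be one of $d_i$ variables in $[0,1]$ whose sum is $a_i$, and take the sum of their squares.

(d) Add the variables $\xi_i'=d_i+\xi_i$ and $\xi_i''=d_i-\xi_i$, and take
$$(\xi_i')^3+(\xi_i'')^3-12a_i\xi_i=2d_i^3+6d_i\xi_i^2-12a_i\xi_i.\qquad∎$$

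The matrices in case (c) have constant dual treedepth. For such matrices with bounded entries, separable convex integer programs [5] and mixed-integer linear programs with integer data [8] are both fixed-parameter tractable. So Theorem 2, unlike those results, does not extend from $n$-fold matrices to bounded dual treedepth, unless P = NP.

Finally, consider the transposed, or *two-stage*, structure. It has no linking rows, but a few variables may occur in the equations of all blocks. For general separable convex objectives this problem is W[1]-hard [9]. Small quadratic coefficients do not help here.

**Theorem 6.** *Two-stage convex mixed-integer quadratic programming with integer data is W[1]-hard with respect to the number $h$ of shared continuous variables. This holds for blocks of constant size, with all constraint entries and quadratic coefficients at most $2$ in absolute value.*

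PROOF. We reduce from the problem of finding a clique of size $h$ in a graph on the vertices $1,\dots,N$ with at least one edge. Put $\sigma_v=(2N+1)v^2+v$. A sum $\sigma_u+\sigma_v$ determines $u+v$ and $u^2+v^2$, and hence the multiset $\{u,v\}$.

Let $Z=\sigma_N$, and let $\xi_1,\dots,\xi_h\in[0,1]$ be the shared variables. The minimum of
$$\sum_a\operatorname{dist}\bigl(Z\xi_a,\ \{\sigma_1,\dots,\sigma_N\}\bigr)^2+\sum_{a<b}\operatorname{dist}\bigl(Z(\xi_a+\xi_b),\ \{\sigma_u+\sigma_v:\ uv\text{ is an edge}\}\bigr)^2$$
is zero exactly when the clique exists.

It remains to express each summand by blocks. Let $\ell$ be $\xi_a$ or $\xi_a+\xi_b$. For integers $s_1<\dots<s_m$, telescoping gives
$$\min_\nu(Z\ell-s_\nu)^2=(Z\ell-s_1)^2+\sum_{\nu<m}\min\bigl\{0,\ (s_{\nu+1}-s_\nu)(s_{\nu+1}+s_\nu-2Z\ell)\bigr\}.$$

The term $Z^2\ell^2$ is supplied by $Z^2$ blocks, each with one variable equal to $\ell$ whose cost is its square. The rest of $(Z\ell-s_1)^2$ is a constant plus an integer linear cost on the shared variables.

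Each minimum on the right is supplied by a block with a binary variable $\delta$ and a variable $y=\delta\ell$. This equality is enforced by $0\le y\le2\delta$ and $\ell-2(1-\delta)\le y\le\ell$. The cost of the block is $(s_{\nu+1}-s_\nu)\bigl((s_{\nu+1}+s_\nu)\delta-2Zy\bigr)$, which is linear with integer coefficients. The total number of blocks is polynomial in $N$ and $h$. ∎

We leave open whether Theorem 2 extends to programs that have both linking rows and a bounded number of shared *integer* variables.
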